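\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Limits of adaptation to the intrinsic dimension]{The limits of pointwise adaptation to the intrinsic dimension in multiple isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han and Zhang showed that an isotonic regression function of $d$ variables, of which only $s$ matter near a point, can be estimated there at the $s$-dimensional rate when $d$ is fixed. We determine how large $d$ may be before every estimator loses this rate. We work with bounded functions, a uniform random design, Gaussian errors, fixed $s$, and $\log d\le n^{1-\epsilon}$. In the Lipschitz case, at points whose coordinates are bounded away from $0$ and $1$, the minimax risk is of order
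\[
n^{-1/(s+2)}\vee(\log d/n)^{1/(s+1)}.
\]
Thus the search for the active variables is paid for in dimension $s-1$, and it is free exactly when $\log d\lesssim n^{1/(s+2)}$. The result extends to anisotropic smoothness. The rate is attained by a penalized max-min block estimator that knows neither $s$ nor the smoothness, whereas the unpenalized estimator is inconsistent once $d\ge C\log n$.

For isotropic smoothness and functions of only $s$ variables, we find the order of the minimax risk at every point of the cube. At a typical point the Lipschitz threshold falls to $d\asymp n^{1/(s+2)}$. If the intrinsic dimension is only local, as Han and Zhang allow, and $d$ is polynomial in $n$, the threshold at a typical point falls further to $d^2\asymp n^{1/(s+2)}$, and for large $d$ the rate becomes that of dimension $2s$, with a logarithmic factor.
\end{abstract}

\maketitle

\section{Introduction}

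\subsection{Overview}

Suppose that
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where $f$ is coordinate-wise nondecreasing on $[0,1]^d$, and that we wish to estimate $f$ at a given point $z$. Fokianos, Leucht and Neumann \cite{FLN} proposed the max-min block estimator
\begin{equation}\label{block}
\hat f_n(z)=\max_{u\le z}\ \min_{v\ge z:\ n_{[u,v]}>0}\ \bar Y|_{[u,v]},
\end{equation}
where $n_B$ is the number of design points in $B$ and $\bar Y|_B$ is their average response. Han and Zhang \cite{HZ} found its limit distribution. If $f$ varies near $z$ along $s$ coordinates only, with first non-vanishing derivatives of orders $\alpha_1,\ldots,\alpha_s$, their rate under a random design is
\begin{equation}\label{oracle}
n^{-1/(2+A)},\qquad A=\textstyle\sum_{i=1}^s\alpha_i^{-1}.
\end{equation}
They also proved that this rate is locally minimax. It does not involve $d$, so irrelevant covariates cost nothing in the rate. However, $d$ is fixed in \cite{HZ}, while adaptation to the intrinsic dimension matters most when $d$ is large. We ask how many irrelevant covariates can be added before \eqref{oracle} is out of reach for all estimators.

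Earlier work on irrelevant covariates follows two lines. The first concerns global losses. Deng and Zhang \cite{DZ} showed that block estimators adapt to the set of active variables on lattices of fixed dimension. Gamarnik and Gaudio \cite{GG} constructed sparse isotonic estimators that are $L_2$ consistent for fixed $s$ and $\log d=o(n)$. Biau \cite{Bi1,Bi2} obtained minimax bounds for monotone functions on $\{0,1\}^d$ with small total influence or few active variables. For sparse smooth functions, Yang and Tokdar \cite{YT} showed that not knowing the active set adds a term $s\log(d/s)/n$ to the squared $L_2$ risk.

The second line concerns estimation at a point, without shape constraints. Lafferty and Wasserman \cite{LW} and Bertin and Lecu\'e \cite{BL} recover the $s$-dimensional rate, nearly or exactly, when $d$ is at most logarithmic in $n$ and the active variables are detectable. In index models, an unknown structure costs a logarithmic factor at a point \cite{LS,Se}. To our knowledge, the pointwise minimax risk of isotonic regression with growing $d$ has not been determined before.

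We determine its order for the uniform design, Gaussian errors, bounded $f$, fixed $s$, and $\log d\le n^{1-\epsilon}$. Order the exponents so that $\alpha_s$ is the largest, and put $A'=A-1/\alpha_s$. If all coordinates of $z$ are bounded away from $0$ and $1$, the minimax risk is of order
\begin{equation}\label{main}
n^{-1/(2+A)}\vee(\log d/n)^{1/(2+A')}.
\end{equation}
The second term is neither the parametric term $(\log d/n)^{1/2}$ of the global theory nor the rate \eqref{oracle} with $n/\log d$ in place of $n$. It belongs to a problem from which the smoothest active coordinate has been removed. The reason is that a monotone effect of a variable cannot be confined to a short interval in the middle of its range. A penalized version of \eqref{block} attains \eqref{main} adaptively.

A monotone effect can be confined to a short interval at an end of the range. In high dimension a typical point has coordinates near both ends, and this changes the answer. For equal exponents and functions of $s$ variables, we give the order of the minimax risk at every $z\in[0,1]^d$. At a typical point, the admissible number of covariates drops from exponential to polynomial in $n$. Finally, \cite{HZ} requires only that $f$ be of intrinsic dimension $s$ near $z$. At interior points this weaker requirement leaves \eqref{main} unchanged. At typical points, for equal exponents and polynomial $d$, it can double the effective dimension.

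Section \ref{sec:rates} states the minimax rates, and Section \ref{sec:est} introduces the penalized estimator. Section \ref{sec:outline} explains the ideas of the proofs, and Section \ref{sec:disc} discusses their scope. The proofs are in Sections \ref{sec:lower}--\ref{sec:aux}.

\subsection{Notation}

We write $[k]=\{1,\ldots,k\}$, with $[0]=\emptyset$. The symbol $|\cdot|$ denotes the cardinality of a finite set or the volume of a box, and $\|u\|_0$ is the number of nonzero coordinates of $u$. A maximum over an empty set is $0$. The standard normal density is $\varphi$, and $\TV$ is total variation distance.

Unless stated otherwise, the constants $c$, $C$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $s$, the exponents, and whichever of the parameters $\epsilon,\kappa,K$ occur in the hypotheses. Statements involving these symbols are made for $n\ge n_0$, with $n_0$ depending on the same quantities. Nothing implicit depends on $d$ or $z$.

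\section{Minimax rates in growing dimension}\label{sec:rates}

\subsection{Assumptions}

Let $\cF_d$ be the set of coordinate-wise nondecreasing functions $f:[0,1]^d\to[-1,1]$. Throughout, the $X_i$ in \eqref{model} are i.i.d.\ uniform on $[0,1]^d$, and the $\xi_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the design.

Fix $s\ge1$ and real numbers $1\le\alpha_1\le\cdots\le\alpha_s<\infty$, and let $d\ge s$. Put
\[
A=\sum_{i=1}^s\frac1{\alpha_i},\qquad A'=\sum_{i=1}^{s-1}\frac1{\alpha_i},\qquad N=n^{1/\{\alpha_s(2+A)\}}.
\]
Here $1/N$ is the widest of the bandwidths associated with \eqref{oracle}.

The \emph{local class} $\cL(z)$ consists of the $f\in\cF_d$ for which there are distinct $k_1,\ldots,k_s\in[d]$ such that
\begin{equation}\label{env}
|f(x)-f(z)|\le\max_{i\le s}|x_{k_i}-z_{k_i}|^{\alpha_i}\qquad\text{for all }x\in[0,1]^d.
\end{equation}
The \emph{global class} $\cG(z)\subset\cL(z)$ is defined by requiring in addition that $f$ depend on $x_{k_1},\ldots,x_{k_s}$ only. By \cite[Lemma 1(2)]{HZ}, a function satisfying the smoothness assumption of that paper at $z$ belongs to $\cL(z)$ after multiplication by a positive constant. For either class $\mathcal C$, let
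\[
R(\mathcal C)=\inf_{\hat\theta}\sup_{f\in\mathcal C}\E_f|\hat\theta-f(z)|,
\]
the infimum being over all estimators.

\begin{assumption}\label{growth}
$\log d\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$.
\end{assumption}

\subsection{Interior points}

\begin{theorem}\label{thm:int}
Suppose Assumption \ref{growth} holds and $z\in[\kappa,1-\kappa]^d$ for a fixed $\kappa\in(0,1/2]$. Then
\[
R(\cG(z))\asymp R(\cL(z))\asymp n^{-1/(2+A)}\vee(\log d/n)^{1/(2+A')}.
\]
In particular, the rate \eqref{oracle} is attainable if and only if $\log d=O(N)$. The upper bound is attained by the estimator \eqref{pen} below.
\end{theorem}
\begin{proof}
See Section \ref{sec:pen}.
\end{proof}

\subsection{Arbitrary points}

For $z\in[0,1]^d$, let $p_1\le\cdots\le p_d$ be the numbers $z_k\wedge(1-z_k)$ in increasing order. Define
\[
a_j=\Big(\frac{\log(1+j)}{n}\Big)^{1/(2+A)},\qquad
b_j=\Big(\frac{\log(1+j)}{np_j}\Big)^{1/(2+A')},
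\]
with $b_j=\infty$ if $p_j=0$, and
\[
\rho(z)=n^{-1/(2+A)}\vee\max_{j\le d}(a_j\wedge b_j).
\]
Equivalently, $\rho(z)$ is the least $\delta>0$ such that
\begin{equation}\label{fixed}
n\delta^{2+A}\ge1\quad\text{and}\quad n\delta^{2+A'}\big(p_j\vee\delta^{1/\alpha_s}\big)\ge\log(1+j)\quad\text{for all }j\le d.
\end{equation}

\begin{theorem}\label{thm:all}
Suppose Assumption \ref{growth} holds, and let $z\in[0,1]^d$.
\begin{enumerate}
\item For all exponents, $R(\cG(z))\gtrsim\rho(z)$.
\item If $\alpha_1=\cdots=\alpha_s$, then $R(\cG(z))\asymp\rho(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:lower} for (1) and Section \ref{sec:select} for (2).
\end{proof}

\begin{remark}
When all exponents equal $1$, the functions used to prove (1) are $1$-Lipschitz for the supremum norm. Hence $\rho(z)$ is also the order of the minimax risk at $z$ over the $1$-Lipschitz members of $\cF_d$ that depend on at most $s$ variables. This class does not refer to $z$.
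\end{remark}

\subsection{Comparison of local rates}

Call $z$ \emph{$K$-spread}, for $K\ge1$, if for every $j\le d$ the $j$-th smallest of the $z_k$ and the $j$-th smallest of the $1-z_k$ both lie in $[j/(Kd),Kj/d]$.

Such points are typical. Uniform order statistics are distributed as $\Gamma_j/\Gamma_{d+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Almost surely, $\Gamma_j/j$ is bounded away from $0$ and $\infty$. Hence the volume of the set of $K$-spread points tends to $1$ as $K\to\infty$, uniformly in $d$.

In this subsection all exponents equal $\alpha$, so that $A=s/\alpha$ and $N=n^{1/(2\alpha+s)}$.

\begin{corollary}\label{cor:spread}
If Assumption \ref{growth} holds, the exponents are equal and $z$ is $K$-spread, then
\[
R(\cG(z))\asymp\Big(\frac{\log(2+d/N)}{n}\Big)^{1/(2+A)}.
\]
\end{corollary}
\begin{proof}
See Section \ref{sec:select}.
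\end{proof}

\begin{theorem}\label{thm:local}
Suppose that all exponents equal $\alpha$, that $z$ is $K$-spread, and that $d\le n^K$. Put $N'=n^{1/(2\alpha+2s)}$. Then
\[
R(\cL(z))\asymp
\begin{cases}
n^{-1/(2+A)},& d\le N^{1/2},\\[2pt]
d^s\,n^{-1/2},& N^{1/2}\le d\le N',\\[2pt]
\big\{n^{-1}\log(ed/N')\big\}^{1/(2+2A)},& d\ge N'.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:local}.
\end{proof}

The table summarizes the Lipschitz case $\alpha=1$, where $N=n^{1/(s+2)}$. Each row is subject to the restriction on $d$ in the corresponding result.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
point & class & $n^{-1/(s+2)}$ attainable iff & rate for large $d$\\
\hline\hline
interior & $\cG$ or $\cL$ & $\log d=O(N)$ & $(\log d/n)^{1/(s+1)}$\\
\hline
spread & $\cG$ & $d=O(N)$ & $(\log d/n)^{1/(s+2)}$\\
\hline
spread & $\cL$ & $d=O(\sqrt N)$ & $(\log d/n)^{1/(2s+2)}$\\
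\hline
\end{tabular}
\end{center}
\medskip
In the last column, large $d$ means $\log d\ge N$ in the first row and $d\ge n$ in the other two.

\section{A penalized block estimator}\label{sec:est}

The estimator \eqref{block} breaks down long before any of these thresholds.

\begin{proposition}\label{prop:block}
Suppose $z_k\ge\kappa$ for at least half of the coordinates, and $d\ge12\kappa^{-1}\log n$. Then, for every $f$, $\hat f_n(z)\ge\max_iY_i$ with probability at least $1-1/n$.
\end{proposition}
\begin{proof}
For $i\ne i'$ and $z_k\ge\kappa$, the probability that $X_{i',k}<X_{i,k}\wedge z_k$ is $z_k-z_k^2/2\ge\kappa/2$. Hence $\Prob(X_{i'}\ge X_i\wedge z)\le e^{-\kappa d/4}\le n^{-3}$. With probability at least $1-1/n$, therefore, each box $[X_i\wedge z,\bm1]$ contains no design point other than $X_i$. The choice $u=X_i\wedge z$ in \eqref{block} then gives the value $Y_i$.
\end{proof}

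The hypothesis on $z$ holds at interior points, and at $K$-spread points with $\kappa=1/(2K)$. Since $\max_iY_i\to\infty$ in probability, $\hat f_n(z)$ is inconsistent there.

To repair this, we charge each corner of the block for the number of coordinates that it restricts. With $\lambda=2\sqrt{\log(2nd)}$, put
\[
\Pi(u,v)=\bar Y|_{[u,v]}+\lambda\,\frac{\|\bm1-v\|_0^2-\|u\|_0^2}{\sqrt{n_{[u,v]}}}.
\]
If $n_{[u,v]}=0$, let $\Pi(u,v)$ be $+\infty$, $0$ or $-\infty$ according as the numerator is positive, zero or negative. Define
\begin{equation}\label{pen}
\tilde f_n(z)=(-1)\vee\Big\{1\wedge\max_{0\le u\le z}\ \min_{z\le v\le\bm1}\Pi(u,v)\Big\}.
\end{equation}
Since $\Pi$ does not involve $z$, we have $\tilde f_n\in\cF_d$. The estimator does not use $s$, $\kappa$ or the exponents. Max-min formulas with a different correction term arise in total variation denoising \cite{CG}.

\begin{theorem}\label{thm:oracle}
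Let $f\in\cF_d$ and $z\in[\kappa,1-\kappa]^d$. Let $S\subset[d]$ have $s\ge1$ elements, and let $0<h_k<\kappa$ for $k\in S$. Define $u^*,v^*$ by $[u^*_k,v^*_k]=[z_k-h_k,z_k+h_k]$ for $k\in S$ and $[u_k^*,v_k^*]=[0,1]$ otherwise. Then, for all $n$ and $d$,
\[
\E_f|\tilde f_n(z)-f(z)|\le f(v^*)-f(u^*)+C\bigg(\frac{1+(\max_{k\in S}h_k)\log(2nd)}{n\prod_{k\in S}h_k}\bigg)^{1/2},
\]
where $C$ depends only on $s$ and $\kappa$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pen}.
\end{proof}

\section{Outline of the proofs}\label{sec:outline}

\subsection{Lower bounds}

For Theorem \ref{thm:all}, we fix $s-1$ active coordinates and hide the last one among $j$ candidates. A perturbation of height $\delta$ occupies a volume of order $\delta^{A'}$ in the fixed coordinates. In the hidden coordinate, monotonicity forces it to reach an end of $[0,1]$, so it occupies a length of order $p_j\vee\delta^{1/\alpha_s}$. The hidden coordinate cannot be found if $n\delta^2$ times the total volume is small compared with $\log(1+j)$. This gives \eqref{fixed}.

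That alone is not enough, because $f(z)$ might be estimated without finding the coordinate. For example, if $s=1$ and $z$ is the center of the cube, $f(z)$ is a median of $f(X)$, so the responses alone carry information about it. We remove this information by using two monotone profiles that differ at $z$ and have many equal moments. Moment matching is a standard device \cite{LNS}. Its uses in uncoupled isotonic regression \cite{RW} and in estimating a minimum effect \cite{CDRV} are closest to ours.

For Theorem \ref{thm:local}, we take two functions with disjoint active sets. One set consists of coordinates where $z$ is near $0$, the other of coordinates where $z$ is near $1$. The functions then need to differ only in a corner that is small in $2s$ coordinates.

\subsection{Upper bounds}

In Theorem \ref{thm:oracle}, we fix $v=v^*$ and examine every $u$. If $u$ restricts more than $s$ coordinates, the penalty absorbs the noise. If $u$ restricts exactly the coordinates in $S$, we are in the setting of \cite{HZ}. Every other $u$ leaves some coordinate of $S$ unrestricted from below. The block is then longer by a factor of order at least $1/\max h_k$, and this extra length pays for the union bound.

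Near the boundary we use different estimators, based on pairwise comparisons in the spirit of \cite{GL}. For Theorem \ref{thm:all}(2), the comparisons are ordered so that the $j$-th coordinate closest to the boundary is charged only $\log(1+j)$.

\section{Discussion and final remarks}\label{sec:disc}

Our bounds fix the point first and are then uniform over a class of functions. This explains why they differ from the results for integrated losses. A given function has only $s$ active coordinates, and at a random point these are seldom near the boundary. At a given typical point, however, the least favorable function can choose its active coordinates among those that are.

We prove rates, not limit laws, and $s$ is fixed. The estimators for Theorems \ref{thm:all}(2) and \ref{thm:local} use $s$, $\alpha$ and the design distribution. All three estimators involve exhaustive search. We have not determined the minimax risk near the boundary for unequal exponents, or the behavior when $\log d$ is of order $n^{1-o(1)}$ or larger.

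\section{Proof of Theorem \ref{thm:all}(1)}\label{sec:lower}

For $r\in\{s-1,s\}$, a set $T=\{k_1,\ldots,k_r\}$ of distinct coordinates and $0<\delta\le1$, define
\[
\phi_+(x)=\max_{i\le r}(x_{k_i}-z_{k_i})_+^{\alpha_i},\qquad
\phi_-(x)=\max_{i\le r}(z_{k_i}-x_{k_i})_+^{\alpha_i},\qquad \phi=\phi_+\vee\phi_-,
\]
and put $g=(\phi_+-\phi_-)/4$ and $\psi=(\delta-\phi)_+$. Then
\begin{equation}\label{gpsi}
|g|\le\phi/4,\qquad|\psi-\delta|\le\phi,\qquad\E\psi^2(X)\le2^r\delta^{2+\sum_{i\le r}1/\alpha_i}.
\end{equation}
For $0\le t\le1/4$, the map $(y,y')\mapsto(y-y')/4+t(\delta-y\vee y')_+$ is nondecreasing in $y$ and nonincreasing in $y'$. Since $\phi_+$ is nondecreasing and $\phi_-$ is nonincreasing, $g+t\psi\in\cF_d$.

\medskip\noindent\textbf{(Step 1: the classical term).}
Take $r=s$ and $\delta=cn^{-1/(2+A)}$. By \eqref{gpsi}, $g$ and $g+\psi/4$ belong to $\cG(z)$. They differ by $\delta/4$ at $z$, and the Kullback--Leibler divergence between the two sample laws is $n\E\psi^2/32\le2^sc^2$. For small $c$, Pinsker's inequality and Lemma \ref{lem:test} give $R(\cG(z))\gtrsim n^{-1/(2+A)}$.

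\medskip\noindent\textbf{(Step 2: hiding one coordinate).}
It remains to show that $R(\cG(z))\gtrsim a_j\wedge b_j$ for each $j$. We may assume $j\le j':=d-s+1$. Indeed, for larger $j$ we have $p_j\ge p_{j'}$ and $1+j\le(1+j')^s$, so that $a_j\wedge b_j\lesssim a_{j'}\wedge b_{j'}$.

Relabel the coordinates so that $z_k\wedge(1-z_k)=p_k$. Take $r=s-1$ and $T=\{j'+1,\ldots,d\}$. The reflection $(x,y,z)\mapsto(\bm1-x,-y,\bm1-z)$ preserves the problem. We may therefore assume that there is a set $J\subset[j]$ with $M=|J|\ge j/2$ and $z_k\ge1-p_j$ for all $k\in J$.

Let $\delta=c(a_j\wedge b_j)$ for a small constant $c$, and put $h=\delta^{1/\alpha_s}$ and $q=p_j\vee h$. By Assumption \ref{growth} and the definitions of $a_j,b_j$,
\begin{equation}\label{small}
\delta\le2c\,n^{-\epsilon/(2+A)},\qquad n\delta^{2+A'}q\le c^2\log(1+j).
\end{equation}
In particular $q\le1/2$ for small $c$.

Let $m=\lceil(2+A)/\epsilon\rceil$, and take $\tau,Q_0,Q_1$ from Lemma \ref{lem:profile}. For $b\in\{0,1\}$ set
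\[
\eta_b(t)=Q_b\Big(\Big(1-\frac{1-t}{2q}\Big)_+\Big),\qquad0\le t\le1.
\]
This function is nondecreasing, takes values in $[0,2]$, and equals $1+b\tau$ on $[1-3q/2,1]$. If $U$ is uniform on $[0,1]$, then $\E\eta_b(U)^l=2q\int_0^1Q_b^l$ for $l\ge1$. Hence $\eta_0(U)$ and $\eta_1(U)$ have the same first $m$ moments, and $\E\eta_b(U)^2\le8q$.

With $\gamma=2^{-\alpha_s-3}\le1/16$, define
\[
f_{b,k}(x)=g(x)+\gamma\psi(x)\eta_b(x_k),\qquad k\in J.
\]
This function belongs to $\cF_d$ and depends only on the coordinates in $T\cup\{k\}$. Since $z_k\ge1-q$, we have $f_{b,k}(z)=\gamma\delta(1+b\tau)$, and $\eta_b(x_k)=\eta_b(z_k)$ whenever $|x_k-z_k|\le h/2$. By \eqref{gpsi},
\begin{align*}
|f_{b,k}(x)-f_{b,k}(z)|&\le\phi(x)/4+2\gamma\phi(x)+2\gamma\delta\,\bm1\{|x_k-z_k|>h/2\}\\
&\le\tfrac38\phi(x)+\tfrac14|x_k-z_k|^{\alpha_s}.
\end{align*}
Thus $f_{b,k}\in\cG(z)$.

If all exponents equal $1$, then $g$, $\psi$ and $\eta_b$ have Lipschitz constants at most $1/2$, $1$ and $4/\delta$. So $f_{b,k}$ has Lipschitz constant at most $1/2+6\gamma<1$, and the functions of Step 1 have constant at most $3/4$. This justifies the remark after the theorem.

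\medskip\noindent\textbf{(Step 3: the coordinate cannot be found).}
Let $P_{b,k}$ be the law of one observation under $f_{b,k}$, and let $\bar P_b=M^{-1}\sum_{k\in J}P_{b,k}^{\otimes n}$. Let $\Lambda_b$ be the law of
\[
\big(X,\ g(X)+\gamma\psi(X)\eta_b(U)+\xi\big),
\]
with $U$ uniform and independent of $(X,\xi)$. The likelihood ratio is
\[
L_k(x,y)=\frac{dP_{b,k}}{d\Lambda_b}(x,y)=\frac{\varphi\big(y-g(x)-\gamma\psi(x)\eta_b(x_k)\big)}{\int_0^1\varphi\big(y-g(x)-\gamma\psi(x)\eta_b(t)\big)\,dt}.
\]
It is a function of $(x_T,x_k,y)$, and its integral over $x_k$ is $1$. Under $\Lambda_b$, the coordinates of $X$ in $J$ are independent of one another and of $(X_T,Y)$. Hence $\E_{\Lambda_b}L_kL_l=1$ for $k\ne l$.

For the diagonal terms, apply Jensen's inequality to the denominator. Then use $\int\varphi(y-w)^2/\varphi(y-w')\,dy=e^{(w-w')^2}$, and $e^t\le1+2t$ on $[0,1]$. This gives
\begin{align*}
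\E_{\Lambda_b}L_k^2&\le\E\exp\big\{\gamma^2\psi(X)^2(\eta_b(X_k)-\eta_b(U))^2\big\}\\
&\le1+32\gamma^2q\,\E\psi^2\le1+2^sq\delta^{2+A'},
\end{align*}
where $X_k$ denotes the $k$-th coordinate of $X$. Take $c$ so small that $\theta=2^sc^2\le1$. By \eqref{small},
\[
\chi^2(\bar P_b,\Lambda_b^{\otimes n})\le\frac{(1+j)^\theta-1}{M}\le\frac{\theta j}{M}\le2\theta.
\]

\medskip\noindent\textbf{(Step 4: the responses do not reveal $b$).}
The Hermite representation of the derivatives of $\varphi$ gives $\|\varphi^{(l)}\|_{L_1}\le\sqrt{l!}$. Therefore $\varphi(\cdot-w)$ differs in $L_1$ from its Taylor polynomial of degree $m$ in $w$ by at most $|w|^{m+1}$.

Apply this, conditionally on $X$, with $w=\gamma\psi(X)\eta_b(U)\in[0,\delta]$. After averaging over $U$, the Taylor polynomials for $b=0$ and $b=1$ coincide. Thus $\TV(\Lambda_0,\Lambda_1)\le\delta^{m+1}$. By \eqref{small} and the choice of $m$,
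\[
\TV(\Lambda_0^{\otimes n},\Lambda_1^{\otimes n})\le n\delta^{m+1}\le2c.
\]
Together with Step 3 and $\TV\le\frac12\sqrt{\chi^2}$, this gives $\TV(\bar P_0,\bar P_1)\le\sqrt{2\theta}+2c\le1/2$ for small $c$. Lemma \ref{lem:test} now yields $R(\cG(z))\ge\gamma\tau\delta/4$. \qed

\section{Proofs of Theorems \ref{thm:oracle} and \ref{thm:int}}\label{sec:pen}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Put $V=\prod_{k\in S}h_k$ and $W=V/\max_{k\in S}h_k$, and write $v=v^*$. The error is at most $2$, so by enlarging $C$ we may assume that
\begin{equation}\label{large}
nV\ge1,\qquad n\kappa^{2s}W\ge8(s+1)\log(2nd).
\end{equation}
We bound the positive part of the error using $\max_{u\le z}\Pi(u,v)$. The negative part is bounded using $\min_{v'\ge z}\Pi(u^*,v')$, by the reflected argument. Note that $\|\bm1-v\|_0=s$, and that $f\le f(v)$ on $[u,v]$. For $u\le z$, let $H=\{k:u_k>0\}$ and $r=|H|$.

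Given the design, the boxes $[u,v]$ with $\|u\|_0=r$ pick out at most $\{d(n+1)\}^r\le(2nd)^r$ sets of observations. Let $E_1$ be the event that
\[
\bar\xi|_{[u,v]}\le\lambda(r\vee1)/\sqrt{n_{[u,v]}}\qquad\text{for all }u\le z\text{ with }n_{[u,v]}>0.
\]
The Gaussian tail bound gives $\Prob(E_1^c)\le\sum_{r\ge0}(2nd)^{r-2(r\vee1)}\le2/n$.

\medskip\noindent\textbf{(Case 1: $r>s$).}
Here $r^2-s^2\ge r$, so $\Pi(u,v)\le f(v)$ on $E_1$. This also holds if the box is empty.

\medskip\noindent\textbf{(Case 2: $r\le s$ and $H\ne S$).}
Now $S\setminus H$ is nonempty. The box $[u,v]$ contains the box $[u^H,v]$, where $u^H_k=z_k\bm1\{k\in H\}$. The latter has volume
\[
\prod_{k\in S\cap H}h_k\prod_{k\in S\setminus H}v_k\prod_{k\in H\setminus S}(1-z_k)\ge\kappa^{2s}W.
\]
There are at most $(2d)^s$ such sets $H$. Let $E_2$ be the event that each of the boxes $[u^H,v]$ contains at least $n\kappa^{2s}W/2$ design points. A binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. Hence \eqref{large} gives $\Prob(E_2^c)\le1/n$. On $E_1\cap E_2$,
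\[
\Pi(u,v)\le f(v)+\lambda(s+s^2)\big(n\kappa^{2s}W/2\big)^{-1/2}.
\]

\medskip\noindent\textbf{(Case 3: $H=S$).}
The penalty vanishes, and we use the dyadic argument of \cite{DZ,HZ}. For $\ell\in\mathbb Z_{\ge0}^S$, let $\mathcal U_\ell$ be the set of $u$ in this case with $2^{\ell_k}h_k\le v_k-u_k<2^{\ell_k+1}h_k$ for all $k\in S$. These sets cover the case, and we consider only the nonempty ones. Put $V_\ell=V\,2^{\sum_k\ell_k}$.

All boxes $[u,v]$ with $u\in\mathcal U_\ell$ contain a fixed box of volume $V_\ell$, and lie in a fixed box $B_\ell$ of volume at most $2^sV_\ell$. Let $E_3$ be the event that, for each $\ell$, the smaller box contains at least $nV_\ell/2$ design points. Then
\[
\Prob(E_3^c)\le\sum_\ell e^{-nV_\ell/8}\le\sum_\ell\frac8{nV_\ell}\le\frac{2^{s+3}}{nV}.
\]
These boxes form a VC class of dimension at most $s$. The entropy bound for VC classes and Dudley's inequality \cite[Theorem 2.6.4 and Corollary 2.2.8]{VW} give, conditionally on the design,
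\[
\E_\xi\sup_{u\in\mathcal U_\ell}\Big|\sum_i\xi_i\bm1\{X_i\in[u,v]\}\Big|\le C\sqrt{n_{B_\ell}}.
\]
By Jensen's inequality,
\[
\E\Big[\bm1_{E_3}\sup_{u:H=S}\big|\bar\xi|_{[u,v]}\big|\Big]\le\sum_\ell\frac{C\sqrt{2^snV_\ell}}{nV_\ell/2}\le\frac{C'}{\sqrt{nV}}.
\]

\medskip
Truncation to $[-1,1]$ does not increase the positive part of the error. The complement of $E_1\cap E_2\cap E_3$ contributes at most $6/n+2^{s+4}/(nV)$ to its expectation. Combining the three cases gives
\[
\E(\tilde f_n(z)-f(z))_+\le f(v^*)-f(z)+\frac{C}{\sqrt{nV}}+C\sqrt{\frac{\log(2nd)}{nW}}.
\]
Adding the reflected bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
Let $\delta\le1$ be the rate in the statement. For large $n$ we have $\log(1+d)\le n$, so both $a_d$ and $b_d$ are at least $(\log d/n)^{1/(2+A')}$. Theorem \ref{thm:all}(1) therefore gives $R(\cL(z))\ge R(\cG(z))\gtrsim\delta$.

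For $f\in\cL(z)$, apply Theorem \ref{thm:oracle} with $S=\{k_1,\ldots,k_s\}$ and $h_{k_i}=(\kappa/2)\delta^{1/\alpha_i}$. Then $f(v^*)-f(u^*)\le2\delta$, $V\asymp\delta^A$ and $W\asymp\delta^{A'}$. By the definition of $\delta$,
\[
n\delta^{2+A}\ge1,\qquad n\delta^{2+A'}\ge N\vee\log d\gtrsim\log(2nd).
\]
So the risk of $\tilde f_n(z)$ is $\lesssim\delta$. Finally, $(N/n)^{1/(2+A')}=n^{-1/(2+A)}$, which gives the threshold.
\end{proof}

\section{Proofs of Theorem \ref{thm:all}(2) and Corollary \ref{cor:spread}}\label{sec:select}

In this section and the next, all exponents equal $\alpha$. Given $0<\delta\le1$, put $h=\delta^{1/\alpha}$ and
\[
I_k^+=[z_k-h,1]\cap[0,1],\qquad I_k^-=[0,z_k+h]\cap[0,1],\qquad I_k=I_k^+\cap I_k^-.
\]
Then $|I_k|\ge h$, $|I_k^+|\ge h\vee(1-z_k)$ and $|I_k^-|\ge h\vee z_k$. For a box $B$, let
\begin{equation}\label{mu}
\mu(B)=\frac1{|B|}\int_Bf,\qquad\hat\mu(B)=\frac1{n_1|B|}\sum_{i\le n_1}Y_i\bm1_B(X_i),\qquad n_1=\lfloor n/2\rfloor.
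\end{equation}
We shall also use the inequality
\begin{equation}\label{elem}
h\vee\frac jd\ \ge\ \Big(h\vee\frac1d\Big)\frac{\log(1+j)}{\log(2+dh)},\qquad j\ge1.
\end{equation}
To prove it, put $t=1\vee dh$. Since $\log(1+y)/y$ is decreasing, $\log(1+j)/(j\vee t)\le\log(1+t)/t$. This implies \eqref{elem}.

\begin{proof}[Proof of Theorem \ref{thm:all}(2)]
Only the upper bound remains. Take $\delta=\rho(z)$, which is at most $1$ for large $n$. Relabel the coordinates so that $z_k\wedge(1-z_k)=p_k$. For $T\subset[d]$ and $k\notin T$, put
\[
B_T=\{x:x_l\in I_l\text{ for }l\in T\},\qquad B^\pm_{T,k}=B_T\cap\{x_k\in I_k^\pm\}.
\]
Let $\Delta_{T,k}=\mu(B^+_{T,k})-\mu(B^-_{T,k})$, and define $\hat\Delta_{T,k}$ in the same way from $\hat\mu$.

The average of a nondecreasing function over an interval is nondecreasing in both endpoints. So $\mu(B_T)$ and $\mu(B_{T\cup\{k\}})$ both lie between $\mu(B^-_{T,k})$ and $\mu(B^+_{T,k})$. Hence
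\begin{equation}\label{sandwich}
|\mu(B_{T\cup\{k\}})-\mu(B_T)|\le\Delta_{T,k}.
\end{equation}

\medskip\noindent\textbf{(Step 1: the estimator).}
For a set $S'$ of $s$ coordinates, let $\mathcal P(S')$ be the set of pairs $(T,k)$ with $k\notin T$, $T\subset[k-1]\cup S'$ and $|T|<s$. Put
\[
D(S')=\max\big\{|\hat\Delta_{T,k}|:(T,k)\in\mathcal P(S'),\ k\notin S'\big\}.
\]
Let $\hat S$ minimize $D$. Let $\hat\theta$ be the analogue of $\hat\mu(B_{\hat S})$ computed from the remaining $n-n_1$ observations.

\medskip\noindent\textbf{(Step 2: the noise).}
Let $f\in\cG(z)$ have active set $S$, with $|S|=s$, and put
\[
Z=\max_{(T,k)\in\mathcal P(S)}|\hat\Delta_{T,k}-\Delta_{T,k}|.
\]
For each $k$, at most $(k+s)^{s}\le(1+k)^{s^2}$ sets $T$ occur. By \eqref{fixed}, each of them satisfies
\[
n\delta^2|B^\pm_{T,k}|\ge n\delta^2h^{s-1}(p_k\vee h)\ge\log(1+k).
\]
Lemma \ref{lem:max} gives $\E Z\lesssim\delta$.

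\medskip\noindent\textbf{(Step 3: the bias).}
Since $\Delta_{T,k}=0$ for $k\notin S$, we have $D(\hat S)\le D(S)\le Z$. Write $S\setminus\hat S=\{l_1<\cdots<l_r\}$ and $T_i=(S\cap\hat S)\cup\{l_1,\ldots,l_i\}$. Each pair $(T_{i-1},l_i)$ belongs to both $\mathcal P(\hat S)$ and $\mathcal P(S)$, and $l_i\notin\hat S$. Therefore
\[
\Delta_{T_{i-1},l_i}\le D(\hat S)+Z\le2Z.
\]
Summing \eqref{sandwich} gives $|\mu(B_S)-\mu(B_{S\cap\hat S})|\le2sZ$. Also $\mu(B_{\hat S})=\mu(B_{S\cap\hat S})$, because $f$ depends only on the coordinates in $S$. By \eqref{env}, $|\mu(B_S)-f(z)|\le\delta$.

Given the first part of the sample, $\hat\theta$ has mean $\mu(B_{\hat S})$ and variance at most $4/(nh^s)\le4\delta^2$. Thus $\E|\hat\theta-f(z)|\le3\delta+2s\,\E Z\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spread}]
Among the $j$ coordinates nearest to the boundary, at least half are near the same endpoint. Hence $j/(2Kd)\le p_j\le Kj/d$. Let $\delta$ be the rate in the statement.

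If $d\le N$, then $\delta\asymp n^{-1/(2+A)}\le\rho(z)$. If $d>N$, take $j=\lceil d/N\rceil$. Then $p_j\le2K/N$, and $(N/n)^{1/(2+A')}=n^{-1/(2+A)}$ gives $b_j\gtrsim a_j\asymp\delta$. In both cases $\rho(z)\gtrsim\delta$.

Conversely, $h=N^{-1}\{\log(2+d/N)\}^{1/(2\alpha+s)}$, so $\log(2+dh)\lesssim\log(2+d/N)=n\delta^{2+A}$. By \eqref{elem},
\[
n\delta^{2+A'}(p_j\vee h)\gtrsim n\delta^{2+A}\,\frac{\log(1+j)}{\log(2+dh)}\gtrsim\log(1+j).
\]
A constant multiple of $\delta$ therefore satisfies \eqref{fixed}, so $\rho(z)\lesssim\delta$. Now apply Theorem \ref{thm:all}(2).
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{sec:local}

Let $\delta$ be the rate in the statement, and put $q=h\vee1/d$. We first record its behavior in the three regimes.
\begin{itemize}
\item In the first, $dh\le1$, $q^2\ge h$ and $n\delta^2h^s=1$.
\item In the second, $dh\le1$ and $n\delta^2q^{2s}=1\le n\delta^2h^s$.
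\item In the third, $q=h\le1$ and $n\delta^2q^{2s}=\log(ed/N')\asymp\log(2+dh)$.
\end{itemize}
In every regime, therefore,
\begin{equation}\label{balance}
n\delta^2(h^s\wedge q^{2s})\asymp\log(2+dh),
\end{equation}
and the minimum is $q^{2s}$ in the last two. For sets $S',S''$ of $s$ coordinates, put
\[
B(S',S'')=\{x:\ x_k\in I_k^+\text{ for }k\in S',\ x_k\in I_k^-\text{ for }k\in S''\}.
\]

\medskip\noindent\textbf{(Step 1: upper bound).}
Let $\hat\theta=\max_{S'}\min_{S''}\hat\mu(B(S',S''))$, and suppose that $f$ satisfies \eqref{env} with the set $S$. By monotonicity, $f\le f(z)+\delta$ on $B(S',S)$ and $f\ge f(z)-\delta$ on $B(S,S')$, for every $S'$. Hence
\[
|\hat\theta-f(z)|\le\delta+\max_{S'}|(\hat\mu-\mu)(B(S',S))|+\max_{S'}|(\hat\mu-\mu)(B(S,S'))|.
\]
The two maxima are exchanged by reflection, so we treat the first.

Rank the coordinates in increasing order of $1-z_k$. For $S'\ne S$, let $r=|S'\setminus S|$, and let $j$ be the largest rank in $S'\setminus S$. Since $z$ is $K$-spread, \eqref{elem} gives
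\[
|B(S',S)|\ge K^{-2s}h^{s-r}q^{2r-1}\Big(h\vee\frac jd\Big)\ge K^{-2s}(h^s\wedge q^{2s})\frac{\log(1+j)}{\log(2+dh)}.
\]
By \eqref{balance}, $n\delta^2|B(S',S)|\gtrsim\log(1+j)$. The same bound holds for $S'=S$ if we assign it $j=1$. At most $(j+s)^s\le(1+j)^{s^2}$ sets have a given $j$. Lemma \ref{lem:max} yields $\E|\hat\theta-f(z)|\lesssim\delta$.

\medskip\noindent\textbf{(Step 2: lower bound).}
In the first regime the bound follows from Theorem \ref{thm:all}(1). In the other two, $d\ge N^{1/2}$ and $h\lesssim(\log n/n)^{1/(2\alpha+2s)}$. Put $M=\lceil dh\rceil$. For large $n$,
\[
2s+M\le d,\qquad q\log(2+M)\le1.
\]
We can therefore choose disjoint sets $S,T,J$ as follows. The set $S$ indexes the $s$ smallest coordinates of $z$, the set $T$ the $s-1$ largest, and $J$ the next $M$ largest. For a small $c\in(0,1]$ and $k\in J$, define
\begin{align*}
g(x)&=c\Big(\delta\wedge\max_{l\in S}(x_l-z_l)_+^\alpha\Big),\\
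f_k(x)&=g(x)\vee c\Big(\delta-\max_{l\in T\cup\{k\}}(z_l-x_l)_+^\alpha\Big).
\end{align*}
These functions are nondecreasing and take values in $[0,c\delta]$, with $g(z)=0$ and $f_k(z)=c\delta$. The function $g$ satisfies \eqref{env} with the set $S$, and $f_k$ satisfies it with the set $T\cup\{k\}$.

Put $e_k=f_k-g$ and $B_k=B(T\cup\{k\},S)$. Then $0\le e_k\le c\delta\bm1_{B_k}$. Since $z$ is $K$-spread, $|I_l^-|\lesssim q$ for $l\in S$ and $|I_l^+|\lesssim q$ for $l\in T\cup J$. Thus $|B_k|\lesssim q^{2s}$, and $|B_k\cap B_l|\lesssim q^{2s+1}$ for $k\ne l$.

Let $P_g$ be the law of the sample under $g$, and let $\bar P$ be the average of its laws under the $f_k$. By \eqref{balance}, $n\delta^2q^{2s}\lesssim\log(2+M)$. Hence
\begin{align*}
\chi^2(\bar P,P_g)&=\frac1{M^2}\sum_{k,l\in J}\Big[\big(\E e^{e_k(X)e_l(X)}\big)^n-1\Big]\\
&\le\frac1{M^2}\sum_{k,l\in J}\Big[\exp\big(2c^2n\delta^2|B_k\cap B_l|\big)-1\Big]\\
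&\le\frac{(2+M)^{Cc^2}-1}{M}+e^{Cc^2}-1.
\end{align*}
If $Cc^2\le1$, the first term is at most $2Cc^2$ by concavity. For small $c$ the whole expression is at most $1$, so $\TV(\bar P,P_g)\le1/2$. Lemma \ref{lem:test} gives $R(\cL(z))\ge c\delta/4$. \qed

\section{Auxiliary lemmas}\label{sec:aux}

The first lemma is the usual bound for two mixtures; see \cite[Chapter 2]{Ts}.

\begin{lemma}\label{lem:test}
For $b=0,1$, let $\bar P_b$ be a finite mixture of sample laws under functions in $\mathcal C$ with $f(z)=\theta_b$. Then
\[
R(\mathcal C)\ge\tfrac12|\theta_1-\theta_0|\{1-\TV(\bar P_0,\bar P_1)\}.
\]
\end{lemma}
\begin{proof}
Integrate $|\hat\theta-\theta_0|+|\hat\theta-\theta_1|\ge|\theta_1-\theta_0|$ against $\bar P_0\wedge\bar P_1$.
\end{proof}

\begin{lemma}\label{lem:profile}
For each $m\ge1$ there are $\tau\in(0,1]$ and nondecreasing $8$-Lipschitz functions $Q_0,Q_1:[0,1]\to[0,2]$ such that $Q_b(0)=0$, $Q_b=1+b\tau$ on $[1/4,1]$, and $\int_0^1Q_0^l=\int_0^1Q_1^l$ for $1\le l\le m$.
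\end{lemma}
\begin{proof}
Let $\nu_0$ have an atom of mass $3/4$ at $1$ and density $1/4$ on $[0,1]$. Let $\nu_1$ have an atom of mass $3/4$ at $1+\tau$, density $1/4$ on $(1,1+\tau]$, and density $w_\tau/4$ on $[0,1]$. Here $w_\tau$ is the polynomial of degree at most $m$ for which $\nu_0$ and $\nu_1$ have the same moments of orders $0,\ldots,m$.

This polynomial exists, is unique, and depends continuously on $\tau\ge0$, because the Gram matrix of $1,y,\ldots,y^m$ in $L_2[0,1]$ is invertible. Since $w_0\equiv1$, we can fix $\tau\in(0,1]$ with $w_\tau\ge1/2$ on $[0,1]$. Then $\nu_b$ is a probability measure on $[0,1+b\tau]$, with density at least $1/8$ and an atom of mass $3/4$ at the right endpoint. Let $Q_b$ be its quantile function.
\end{proof}

\begin{lemma}\label{lem:max}
Let $f\in\cF_d$, $n\ge2$ and $0<\delta\le1$. For $j\ge1$, let $\mathcal B_j$ be a deterministic family of at most $2(1+j)^{s^2}$ boxes, each satisfying $n\delta^2|B|\ge c_0\log(1+j)$. Then, with $\mu$ and $\hat\mu$ as in \eqref{mu},
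\[
\E\sup_j\max_{B\in\mathcal B_j}|\hat\mu(B)-\mu(B)|\le C\delta,
\]
where $C$ depends only on $s$ and $c_0>0$.
\end{lemma}
\begin{proof}
For integers $l\ge2$ we have $\E|Y\bm1_B(X)|^l\le|B|\,\E(1+|\xi|)^l\le|B|\,C_1^ll!$, with $C_1$ absolute. For $t\ge1$ and $B\in\mathcal B_j$, Bernstein's inequality gives
\[
\Prob\big(|\hat\mu(B)-\mu(B)|>t\delta\big)\le2\exp\Big(-c_1n|B|\frac{t^2\delta^2}{1+t\delta}\Big)\le2(1+j)^{-c_1c_0t/2},
\]
with $c_1$ absolute. The supremum therefore exceeds $t\delta$ with probability at most $4\sum_{j\ge1}(1+j)^{s^2-c_1c_0t/2}$. This sum is finite and decays exponentially in $t$ once $c_1c_0t/2\ge s^2+2$. Integrating over $t$ completes the proof.
\end{proof}

\end{document}
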